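\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bu}{\bm{u}}
\newcommand{\be}{\bm{e}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Smooth copulas with irregular densities:\\ which derivatives can be continuous}
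\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lalancette and Zimmerman constructed $d$-dimensional copulas that are $d-1$ times continuously differentiable although their densities are unbounded in every open set. We show that such a density is compatible with the continuity, on the closed cube, of every partial derivative of order at most $d$ except the density itself. We also determine exactly how the values of a copula density can be distributed under this much smoothness. A law on $[0,\infty)$ with mean one occurs if and only if its support is an interval and, when that interval is unbounded, its mean excess function tends to zero. We then classify all sets of partial derivatives, finite or infinite, that are closed under lowering the order. Depending on an explicit convexity criterion, their continuity either leaves the distribution of the density free, or forces the density into $L^p$ for all finite $p$ while allowing it to be nowhere bounded, or forces it to be continuous.
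\end{abstract}

\section{Introduction}

Fix an integer $d\geq 2$. A \emph{copula} is a distribution function $C:[0,1]^d\to[0,1]$ whose univariate margins are uniform. Sklar's theorem \citep{sklar} attaches exactly one copula to each random vector with continuous margins, and this copula records the dependence between the coordinates \citep{durante}. When $C$ is absolutely continuous, its \emph{copula density} is the mixed derivative
\[
    c=\partial_1\cdots\partial_d\, C .
\]
Limit theorems for empirical copulas are usually stated in terms of other partial derivatives of $C$ \citep{segers}, so it is natural to ask what those other derivatives reveal about $c$.

\citet{LZ22} showed that the derivatives of order less than $d$ reveal very little. For any univariate density $f$ on $[0,1]$, they observed that
\begin{equation}\label{eq:LZ}
    c_f(\bu):=f\big((u_1+\dots+u_d)\bmod 1\big)
\end{equation}
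is the density of a copula $C_f$ with continuous partial derivatives up to order $d-1$ (see their Proposition 3 and the remark after its proof). This copula is exchangeable, any $d-1$ of its coordinates are independent, and the values of $c_f$ are distributed like those of $f$. For a suitable $f=f^*$, the density is unbounded in every open set. The family is developed further, with a view to inference, in \citet{LZ25}. Other irregular copulas have been studied by \citet{DT24}, who consider the differentiability of typical copulas, and by \citet{DFT26}, who construct singular copulas with uniform $(d-1)$-dimensional margins and fractal support.

We make two contributions, both stated in Section~\ref{sub:results}. First, we pass from order $d-1$ to order $d$. There is an exchangeable copula, any $d-1$ of whose coordinates are independent, whose density is essentially unbounded in every open set while \emph{all its other partial derivatives of order at most $d$} are continuous on $[0,1]^d$. More precisely, Theorem~\ref{thm:main} gives a necessary and sufficient condition on $f$ for a copula this smooth to have a density distributed like $f$. Second, Theorem~\ref{thm:class} treats every set of partial derivatives that is closed under lowering the order. It tells for which sets the distribution of the density remains arbitrary, and for which sets the density can still be nowhere bounded. Section~\ref{sec:examples} gives examples, and shows that any such set strictly larger than the one in Theorem~\ref{thm:main} forces a continuous density. Section~\ref{sec:discussion} collects some open questions.

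For general functions, it is classical that a mixed derivative is not controlled in the supremum norm by the other derivatives of the same order \citep{mityagin,dLM}, and \citet{besov} estimated how fast it can grow. \citet{boman} determined which finite sets of derivatives control a given one in that norm. The corresponding $L^p$ estimates are also classical; see \citet{hytonen} and the references there. Parts 2 and 3 of Theorem~\ref{thm:class} should be read as copula versions of these results, in which the counterexamples must also have a nonnegative density and uniform margins. The necessity of the condition in Theorem~\ref{thm:main} combines a standard singular integral estimate with a theorem of \citet{BDG}.

The main new step is the converse, in which the distribution of the density is prescribed \emph{exactly}. It borrows three ideas. We nest plane waves as in the staircase laminates of \citet{faraco} and \citet{CFM}, we split a distribution from the bottom up as in the embedding of \citet{AY}, and we obtain strong convergence by the mollification argument of \citet{MS}. Our plane waves are the signed versions of \eqref{eq:LZ} suggested in the discussion of \citet{LZ22}. We choose their signs so that their contributions to the density accumulate, while their contributions to the other derivatives nearly cancel.

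\subsection{Notation and conventions}

For a multi-index $\alpha\in\N_0^d$, we use the standard symbols $|\alpha|$, $\bu^\alpha$ and $\partial^\alpha$. We put $\bone:=(1,\dots,1)$ and $D:=\partial^{\bone}$, with the dimension given by the context. Thus $\Pi(\bu)=\bu^{\bone}$ is the independence copula. Subvectors are written $\bu_J$, the coordinate vectors are $\be_j$, and $t^w\bu:=(t^{w_1}u_1,\dots,t^{w_d}u_d)$.

A \emph{lower set} is a nonempty $A\subseteq\N_0^d$ such that $\beta\in A$ whenever $\beta\le\alpha$ coordinatewise for some $\alpha\in A$. A copula $C$ is \emph{$A$-smooth} if, for each $\alpha\in A$, the distributional derivative $\partial^\alpha C$ on $(0,1)^d$ is a function that extends continuously to $[0,1]^d$. Because $A$ is a lower set, these are then classical derivatives, taken in any order. For finite $A$ we write $\|F\|_A:=\max_{\alpha\in A}\|\partial^\alpha F\|_\infty$. The lower set of most interest is
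\[
    A^*:=\{\alpha\in\N_0^d:|\alpha|\le d\}\setminus\{\bone\}.
\]

We denote Lebesgue measure by $|\cdot|$, the torus $\R^d/\mathbb{Z}^d$ by $\T^d$, and a standard mollifier supported in the ball of radius $r$ by $\varphi_r$. The law of $h(U)$, for $U$ uniform on $E$, is $\cL_E(h)$; we omit $E$ when it is the unit interval, the unit cube or the torus. Two functions with the same law are \emph{equimeasurable}. We write $W$ for the $1$-Wasserstein distance, and recall that convergence in $W$ amounts to weak convergence together with uniform integrability. Finally, $\cF$ is the set of probability densities on $[0,1]$, and $q_f$ is the nondecreasing, right-continuous function on $[0,1)$ that is equimeasurable with $f\in\cF$.

\section{Construction of the copulas and limits to their smoothness}\label{sec:construction}

\subsection{The main results}\label{sub:results}

We say that a copula $C$ \emph{realizes} $f\in\cF$ if it has a density $c$ and the following hold:
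\begin{itemize}
    \item $c$ is equimeasurable with $f$;
    \item on every nonempty open subset of $[0,1]^d$, the essential infimum and the essential supremum of $c$ are those of $f$ on $[0,1]$;
    \item all $(d-1)$-dimensional margins of $C$ are uniform on $[0,1]^{d-1}$.
\end{itemize}
If $f$ is essentially unbounded, every version of $c$ is then unbounded in every open set.

\begin{theo}\label{thm:main}
For $f\in\cF$, the following are equivalent.
\begin{enumerate}
    \item[(a)] The function $q_f$ is continuous on $[0,1)$, and
    \begin{equation}\label{eq:excess}
        \lim_{x\uparrow1}\left\{\frac1{1-x}\int_x^1q_f(s)\dif s-q_f(x)\right\}=0 .
    \end{equation}
    \item[(b)] Some exchangeable $A^*$-smooth copula realizes $f$.
    \item[(c)] Some copula $C$ has a density equimeasurable with $f$, and its pure derivatives $\partial_j^kC$, $1\le j,k\le d$, are continuous on $[0,1]^d$.
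\end{enumerate}
\end{theo}

In terms of $Y\sim\cL(f)$, condition (a) says that the support of $Y$ is an interval and that, if $Y$ is unbounded, $\EE[Y-t\mid Y>t]\to0$ as $t\to\infty$. Unbounded examples are given in Section~\ref{sub:densities}.

\begin{rem}
The family \eqref{eq:LZ} contains no irregular member with this smoothness. Extend $f$ periodically. Then, in the sense of distributions,
\[
    \partial_1^dC_f(\bu)=\sum_{J\subseteq\{2,\dots,d\}}(-1)^{d-1-|J|}f\Big(u_1+\sum_{j\in J}u_j\Big).
\]
Integrating over $u_2,\dots,u_d$ gives $(-1)^{d-1}(f(u_1)-1)$. Hence continuity of $\partial_1^dC_f$ alone already forces $f$ to have a continuous version on $[0,1]$.
\end{rem}

We now consider an arbitrary lower set $A$. For nonempty $J\subseteq\{1,\dots,d\}$, define the section
\[
    A^J:=\{\alpha_J:\alpha\in A\text{ and }\alpha_j=1\text{ for all }j\notin J\},
\]
which is either empty or a lower set in $\N_0^J$. We call $A$
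\begin{itemize}
    \item \emph{subcritical} if $\bone\notin\conv A$;
    \item \emph{supercritical} if $\bone\in A$, or if $\bone_J$ lies in the interior of $\conv A^J\subseteq\R^J$ for some nonempty $J$;
    \item \emph{critical} otherwise.
\end{itemize}
No closure is taken in these convex hulls. The second condition is adapted from \citet{boman}. It implies $\bone\in\conv A$, so exactly one of the three cases occurs. The set $\{\alpha:|\alpha|\le d-1\}$ of \citet{LZ22} is subcritical. The set $A^*$ is critical, since $\bone$ is the average of $d\be_1,\dots,d\be_d$ and since $|\beta|\le|J|$ for all $\beta\in(A^*)^J$.

\begin{theo}\label{thm:class}
Let $A$ be a lower set, finite or infinite.
\begin{enumerate}
    \item If $A$ is subcritical, then every $f\in\cF$ is realized by an $A$-smooth copula.
    \item If $A$ is critical, then every $A$-smooth copula has a density, which lies in $L^p([0,1]^d)$ for all $p<\infty$. Some $A$-smooth copula has a density that is essentially unbounded in every nonempty open set.
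    \item If $A$ is supercritical, then every $A$-smooth copula has a density that is continuous on $[0,1]^d$.
\end{enumerate}
\end{theo}

All of our copulas have the form $\Pi+F$, where $F$ is a limit of smooth functions supported inside the cube. We describe two elementary perturbations in Section~\ref{sub:blocks} and iterate them in Section~\ref{sub:construction}. The proofs of both theorems are completed in Section~\ref{sub:properties}.

\subsection{Two building blocks}\label{sub:blocks}

The perturbations are rescaled at different rates in different coordinates. The rates come from the following observation.

\begin{lemm}\label{lem:weights}
Let $A$ be a finite lower set. If $A$ is not supercritical, there is a nonzero $w\in[0,\infty)^d$ with $w\cdot\alpha\le w\cdot\bone$ for all $\alpha\in A$. If $A$ is subcritical, there is a vector $w$ of positive integers with $w\cdot\alpha<w\cdot\bone$ for all $\alpha\in A$.
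\end{lemm}

\begin{proof}
In both cases $\bone$ is not interior to $\conv A$. So there is a nonzero $v\in\R^d$ with $v\cdot\alpha\le v\cdot\bone$ on $A$, and the inequality can be made strict in the subcritical case. Taking $\alpha=\bzero$ shows that the positive part $w$ of $v$ is nonzero. Given $\alpha\in A$, obtain $\alpha'\in A$ by setting to zero the coordinates at which $v$ is negative. Then $w\cdot\alpha=v\cdot\alpha'\le v\cdot\bone\le w\cdot\bone$. In the subcritical case these are finitely many strict inequalities, so we may perturb $w$ to a positive rational vector and clear denominators.
\end{proof}

The first block changes the density by one at a chosen point, at almost no cost in the other derivatives.

\begin{lemm}\label{lem:spike}
Let $A$ be a finite lower set that is not supercritical, let $V$ be an open neighborhood of $\bu^0\in\R^d$, and let $\eps>0$. There is $S\in C_c^\infty(V)$ such that
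\[
    \|S\|_A\le\eps,\qquad DS(\bu^0)=1,\qquad -\eps\le DS\le1+\eps .
\]
\end{lemm}

\begin{proof}
We take $\bu^0=\bzero$, and we allow $d=1$ in this proof.

\textbf{Positive weights.} Suppose first that $A\subseteq B_w:=\{\beta\neq\bone:w\cdot\beta\le w\cdot\bone\}$ for some $w\in(0,\infty)^d$. Choose $\chi\in C_c^\infty((-1,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]^d$. Choose $T$ with $T^{w_j}\ge2$ for all $j$, and put
\[
    \chi_k(\bu):=\chi(T^{kw}\bu),\qquad \bar\chi:=\frac1n\sum_{k=n+1}^{2n}\chi_k,\qquad S:=\Pi\bar\chi .
\]
Here $\Pi$ is viewed as a polynomial on $\R^d$. Let $w\cdot\beta\le w\cdot\bone$ and $\bzero\ne\gamma\le\beta$. On the support of $\chi_k$ we have $|\partial^{\beta-\gamma}\Pi|\le T^{-kw\cdot(\bone-\beta+\gamma)}$, while $\partial^\gamma\chi_k=O(T^{kw\cdot\gamma})$. The product of these two derivatives is therefore bounded uniformly in $k$. It vanishes unless $T^{kw}\bu\in(-1,1)^d\setminus(-\frac12,\frac12)^d$, which holds for at most one $k$ at any given $\bu$. By the Leibniz rule,
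\[
    \partial^\beta S=(\partial^\beta\Pi)\,\bar\chi+O(1/n)
\]
uniformly. The support of $\bar\chi$ shrinks to the origin as $n\to\infty$, and $\partial^\beta\Pi(\bzero)=0$ for $\beta\neq\bone$. Moreover $D\Pi=1$, and $S=\Pi$ near the origin. Hence any large $n$ will do.

\textbf{The general case.} We use induction on $d$. Take $w$ from the first part of Lemma~\ref{lem:weights}, and let $I:=\{j:w_j>0\}$ and $J:=\{j:w_j=0\}$. If $J$ is empty, as it is for $d=1$, the first step applies.

Otherwise, note that $A^J$ is not supercritical, because $\bone_J\notin A^J$ and its sections are sections of $A$. (If $A^J$ is empty, replace it by $\{\bzero\}$.) The induction hypothesis gives a function $S_2(\bu_J)$ for $A^J$ with a small tolerance $\eps_2$. The first step then gives $S_1(\bu_I)$ for $B_{w_I}$ with a tolerance $\eps_1\le\eps_2$. Put $S:=S_1S_2$, taking both supports small, and let $\alpha\in A$. If $\alpha_I=\bone_I$, then $\alpha_J\in A^J$ and $|\partial^\alpha S|\le(1+\eps_1)\eps_2$. If not, then $\alpha_I\in B_{w_I}$ and $|\partial^\alpha S|\le\eps_1\|\partial^{\alpha_J}S_2\|_\infty$. Since $DS=DS_1\,DS_2$, it suffices to choose first $\eps_2$ and then $\eps_1$ small enough.
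\end{proof}

The second block changes the law of the density by rapid oscillation. Let $w$ be a vector of positive integers, and let $g\in C^\infty(\T^d)$. For $N\in\N$, put
\[
    g^{[N]}(\bu):=N^{-w\cdot\bone}g(N^w\bu).
\]
If $\chi$ is smooth, and either periodic or compactly supported, the Leibniz rule gives
\begin{equation}\label{eq:osc}
    \partial^\alpha\big(\chi g^{[N]}\big)(\bu)=N^{w\cdot(\alpha-\bone)}\chi(\bu)\,(\partial^\alpha g)(N^w\bu)+O(1/N)\qquad\text{if }w\cdot\alpha\le w\cdot\bone,
\end{equation}
uniformly in $\bu$. Also, for every bounded set $E$ of positive measure, the Riemann--Lebesgue lemma gives
\begin{equation}\label{eq:RL}
    \cL_E\big((Dg)(N^w\,\cdot)\big)\to\cL(Dg),\qquad N\to\infty .
\end{equation}

Let $\pi$ be a finitely supported law and $X\sim\pi$. We write $e(\pi)$ for the smallest $\eta\ge0$ such that
\begin{equation}\label{eq:e}
    \EE(X-t)_+\le\eta\,\Prob(X>t)\qquad\text{for all }t\ge\min\supp\pi .
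\end{equation}
We say that a function $h$ \emph{$\eps$-approximates} $\pi$ if its law is within $\eps$ of $\pi$ in the distance $W$ and all its values are within $\eps$ of the interval $\conv\supp\pi$. The next lemma is the key to Theorem~\ref{thm:main}: the cost of producing $\pi$ is bounded in terms of $e(\pi)$, however long the support of $\pi$ may be.

\begin{lemm}\label{lem:stair}
Let $\pi$ be a finitely supported law with mean $m$, and let $\eps>0$. There is $g\in C^\infty(\T^d)$ such that $m+Dg$ $\eps$-approximates $\pi$ and
\[
    \|\partial^\alpha g\|_\infty\le2^de(\pi)+\eps\qquad\text{whenever }|\alpha|=d,\ \alpha\ne\bone .
\]
\end{lemm}

\begin{proof}
Put $\eta:=e(\pi)$, and let $x_1<\dots<x_n$ be the atoms of $\pi$. Let $\pi_k$ be the law of $X$ given $X\ge x_k$, and let $a_k$ be its mean. For $k<n$ we have $\pi_k=(1-r_k)\delta_{x_k}+r_k\pi_{k+1}$ with $0<r_k<1$. The positive numbers $s_k:=a_{k+1}-a_k$ and $t_k:=a_k-x_k$ satisfy
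\[
    r_ks_k=(1-r_k)t_k,\qquad s_k+t_k=\EE[X-x_k\mid X>x_k]\le\eta .
\]

\textbf{Choice of signs.} We choose $\sigma_1,\dots,\sigma_{n-1}\in\{-1,1\}^d$ in turn. Put $L_k(\sigma):=\sum_{l<k:\,\sigma_l=\sigma}s_l$, and let $\sigma_k$ be a minimizer of $L_k$. Since $s_k\le\eta$, induction shows that any two values of $L_k$ differ by at most $\eta$. For $|\alpha|=d$ and $\alpha\ne\bone$, define
\[
    B_{k,\alpha}:=\sum_{l<k}s_l\,\sigma_l^{\alpha+\bone}=\sum_\sigma L_k(\sigma)\,\sigma^{\alpha+\bone}.
\]
Such an $\alpha$ has a zero coordinate, and flipping that coordinate of $\sigma$ changes the sign of $\sigma^{\alpha+\bone}$. Pairing the terms in this way gives $|B_{k,\alpha}|\le2^{d-1}\eta$.

\textbf{Nesting the waves.} We prove by downward induction on $k$ that, for every $\eps>0$, there is $g_k\in C^\infty(\T^d)$ such that $a_k+Dg_k$ $\eps$-approximates $\pi_k$ and
\begin{equation}\label{eq:induction}
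    |B_{k,\alpha}+\partial^\alpha g_k|\le2^d\eta+\eps\qquad\text{whenever }|\alpha|=d,\ \alpha\neq\bone .
\end{equation}
The case $k=1$ is the lemma. For $k=n$, take $g_n=0$.

Let $k<n$. Mollify, at a small scale, the $1$-periodic function equal to $s_k$ on $(0,r_k)$ and to $-t_k$ on $(r_k,1)$, and call the result $h$. It has mean zero, so $h=H^{(d)}$ for a smooth periodic $H$. The plane wave $P(\bu):=\sigma_k^{\bone}H(\sigma_k\cdot\bu)$ satisfies
\[
    DP(\bu)=h(\sigma_k\cdot\bu)\in[-t_k,s_k],\qquad\partial^\alpha P=\sigma_k^{\alpha+\bone}DP\quad\text{for }|\alpha|=d .
\]
Choose a smooth $\chi:\T^d\to[0,1]$ that vanishes outside $\{DP=s_k\}$ and equals one on a set of measure close to $r_k$. With $w=\bone$, put $g_k:=P+\chi g_{k+1}^{[N]}$. By \eqref{eq:osc}, the following statements hold up to uniform errors $O(1/N)$.

Where $\chi=0$, we have $a_k+Dg_k\in[x_k,a_{k+1}]$ and $|B_{k,\alpha}+\partial^\alpha g_k|\le(2^{d-1}+1)\eta$. Where $\chi>0$,
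\begin{align*}
    a_k+Dg_k&=(1-\chi)\,a_{k+1}+\chi\,\big\{a_{k+1}+(Dg_{k+1})(N\bu)\big\},\\
    B_{k,\alpha}+\partial^\alpha g_k&=(1-\chi)\,B_{k+1,\alpha}+\chi\,\big\{B_{k+1,\alpha}+(\partial^\alpha g_{k+1})(N\bu)\big\}.
\end{align*}
These are convex combinations. They give \eqref{eq:induction} and the required bound on the values, provided that $g_{k+1}$ has a small enough tolerance and $N$ is large.

It remains to check the law. On $\{DP=-t_k\}$, whose measure is close to $1-r_k$, we have $a_k+Dg_k=x_k+O(1/N)$. On $\{\chi=1\}$, its law tends to $\cL(a_{k+1}+Dg_{k+1})$ by \eqref{eq:RL}. The remaining set has arbitrarily small measure, and the values there are uniformly bounded. So $\cL(a_k+Dg_k)$ can be made as close to $\pi_k$ as we wish.
\end{proof}

\subsection{The construction}\label{sub:construction}

\begin{prop}\label{prop:construction}
Let $f\in\cF$ and let $\Omega\subseteq(0,1)^d$ be nonempty and open. Suppose either that $A$ is a subcritical lower set, or that $A=A^*$ and $f$ satisfies condition (a) of Theorem~\ref{thm:main}. Then there is $c\in L^1(\Omega)$ with the following properties.
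\begin{enumerate}
    \item $\cL_\Omega(c)=\cL(f)$, and on every nonempty open subset of $\Omega$ the essential infimum and supremum of $c$ are those of $f$.
    \item The function $F(\bu):=\int_{\{\bm v\in\Omega:\,\bm v\le\bu\}}(c(\bm v)-1)\dif\bm v$ vanishes outside $\Omega$, and $\partial^\alpha F$ is continuous on $\R^d$ for all $\alpha\in A$.
\end{enumerate}
\end{prop}

If $f=1$ almost everywhere, we take $c=1$. For the rest of this subsection we assume that $q:=q_f$ is not constant.

For $n\ge1$, let $q_n$ be obtained by averaging $q$ over each dyadic interval of length $2^{-n}$, and put $\nu_n:=\cL(q_n)$. Then $W(\nu_n,\cL(f))\to0$, while $\min q_n\downarrow\essinf f$ and $\max q_n\uparrow\esssup f$. With $n$ fixed, let $m_1<\dots<m_K$ be the atoms of $\nu_n$, so that $m_1<1<m_K$. Given $n'\ge n$, let $\rho_k$ be the law of $q_{n'}$ on the interval $\{q_n=m_k\}$. Then $\rho_k$ has mean $m_k$, and
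\begin{equation}\label{eq:refine}
    \nu_{n'}=\sum_{k=1}^K\nu_n(\{m_k\})\,\rho_k .
\end{equation}
Condition (a) enters only through the next lemma, which concerns the numbers
\[
    \eta_n:=2\sup\left\{\frac1{y-x}\int_x^y\big(q(s)-q(x)\big)\dif s:\ 0\le x<y\le1,\ y-x\le2^{1-n}\right\}.
\]

\begin{lemm}\label{lem:dyadic}
Under condition (a), the numbers $\eta_n$ are finite and tend to zero. For all $n'\ge n$, every mixture $\pi$ of at most four consecutive laws $\rho_k$ satisfies $e(\pi)\le4\eta_n$.
\end{lemm}

\begin{proof}
As $q$ is nondecreasing, the average in the definition of $\eta_n$ is at most the expression in braces in \eqref{eq:excess}. That expression is bounded on $[0,1)$, and it is small for $x$ beyond some $x_0<1$. For $x\le x_0$ and large $n$, the average is small by the uniform continuity of $q$ on $[0,(1+x_0)/2]$. This proves the first assertion.

Now let $0\le x<z<y\le1$, with $y-x\le2^{1-n}$ and $z-x\le y-z$. Then
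\begin{equation}\label{eq:adjacent}
    \frac1{y-z}\int_z^yq-\frac1{z-x}\int_x^zq\le\frac1{y-z}\int_x^y\big(q(s)-q(x)\big)\dif s\le\eta_n .
\end{equation}
Applied to adjacent dyadic intervals, this gives $m_{k+1}-m_k\le\eta_n$.

We claim that $e(\rho_k)\le\eta_n$. If $\{q_n=m_k\}$ contains more than one dyadic interval of length $2^{-n}$, then $q$ is constant on it and $e(\rho_k)=0$. Otherwise it is a single such interval, with right endpoint $y$, say. Let $t\ge\min\supp\rho_k$. The part of this interval where $q_{n'}>t$ is either empty or of the form $[z,y)$. In the latter case it is preceded, within the same interval, by a dyadic interval $[x,z)$ of length $2^{-n'}$ on which $q_{n'}\le t$. So \eqref{eq:adjacent} gives the claim. In particular, $\min\supp\rho_k\ge m_k-\eta_n$.

Finally, let $t\ge\min\supp\pi$, and let $\rho_k$ be a component of $\pi$. The bounds above give $m_k-t\le4\eta_n$. If $t<\min\supp\rho_k$, this is the inequality in \eqref{eq:e} for $\rho_k$ with $\eta=4\eta_n$. If $t\ge\min\supp\rho_k$, that inequality follows from the claim. Both of its sides are linear in the law, so it holds for $\pi$.
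\end{proof}

A smooth density cannot have the discrete law $\nu_n$. We therefore need a class of nearby laws that is stable under small errors, and from which $\nu_n$ can be reached by short moves that preserve the mean.

Let $\psi_1,\dots,\psi_K$ be the functions on $[m_1,m_K]$ that are affine between consecutive atoms, with $\psi_k(m_k)=1$ and $\psi_k(m_l)=0$ for $l\neq k$. Write $U_\mu(t):=\int(x-t)_+\dif\mu(x)$. For $1<k<K$, let $\tau_k$ be the law on $\{m_{k-1},m_{k+1}\}$ with mean $m_k$, and put $b_k:=U_{\tau_k}(m_k)>0$. We call a law $\mu$ \emph{$n$-adapted} if it has mean one, has compact support in $(m_1,m_K)$, and satisfies
\begin{equation}\label{eq:adapted}
    0<U_{\nu_n}(m_k)-U_\mu(m_k)<b_k\int\psi_k\dif\mu,\qquad1<k<K .
\end{equation}
Among laws with mean one and compact support in $(m_1,m_K)$, this is an open condition for weak convergence.

\begin{lemm}\label{lem:adapted}
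Let $n\geq1$.
\begin{enumerate}
    \item For all small $\theta>0$, the image $\nu_n^\theta$ of $\nu_n$ under $x\mapsto\theta+(1-\theta)x$ is $n$-adapted.
    \item If $\mu$ is $n$-adapted, there are continuous $\lambda_1,\dots,\lambda_K:[m_1,m_K]\to[0,1]$ with
    \[
        \sum_k\lambda_k(x)=1,\qquad\sum_km_k\lambda_k(x)=x,\qquad\int\lambda_k\dif\mu=\nu_n(\{m_k\}),
    \]
    such that for each $x$ the set $\{k:\lambda_k(x)>0\}$ lies within four consecutive integers.
\end{enumerate}
\end{lemm}

\begin{proof}
The law $\nu_n^\theta$ has the required mean and support. For $m_1<t<m_K$ we have $U_{\nu_n}(t)>(1-t)_+$, because $\nu_n$ has mass on both sides of $t$. By convexity,
\[
    U_{\nu_n^\theta}(t)\le\theta(1-t)_++(1-\theta)U_{\nu_n}(t)<U_{\nu_n}(t).
\]
As $\theta\downarrow0$, the middle term of \eqref{eq:adapted} tends to zero and the right-hand term tends to $b_k\nu_n(\{m_k\})>0$. This proves the first part.

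For the second part, let $\theta_k\in(0,1)$ be the ratio of the middle term of \eqref{eq:adapted} to the right-hand term. Define
\[
    \kappa_x:=\sum_{k=1}^K\psi_k(x)\,\delta_{m_k}+\sum_{1<k<K}\theta_k\psi_k(x)\,(\tau_k-\delta_{m_k}),\qquad\lambda_k(x):=\kappa_x(\{m_k\}).
\]
Then $\kappa_x$ is a probability law with mean $x$, carried by at most four consecutive atoms. Let $1<l<K$. The function $(\,\cdot-m_l)_+$ is affine on $[m_{k-1},m_{k+1}]$ for $k\ne l$, so
\[
    U_{\kappa_x}(m_l)=(x-m_l)_++\theta_lb_l\psi_l(x).
\]
The integral of the right-hand side with respect to $\mu$ is $U_{\nu_n}(m_l)$. Thus the laws $\int\kappa_x\dif\mu(x)$ and $\nu_n$ give the same integrals to the $K$ functions $1$, $x$ and $(x-m_l)_+$, $1<l<K$. These form a basis for the functions on $\{m_1,\dots,m_K\}$, so the two laws are equal.
\end{proof}

We call $F\in C_c^\infty(\Omega)$ $n$-adapted if $\cL_\Omega(1+DF)$ is. The mean of this law is automatically one. The next lemma is one step of the iteration. It is essential that the bound $M_n$ does not depend on $n'$.

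\begin{lemm}\label{lem:step}
Suppose either that $A$ is finite and subcritical, and put $M_n:=0$, or that $A=A^*$ and (a) holds, and put $M_n:=2^{d+2}\eta_n$. Let $F$ be $n$-adapted, let $n'\ge n$ and $\eps>0$, and let $V\subseteq\Omega$ be nonempty and open. There is an $n'$-adapted function $\hat F$ such that, with $\hat c:=1+D\hat F$,
\begin{gather}
    \|\hat F-F\|_\infty<\eps,\qquad\|\hat F-F\|_A<M_n+\eps,\qquad W\big(\cL_\Omega(\hat c),\nu_{n'}\big)<\eps,\label{eq:step}\\
    \inf_V\hat c<\min q_{n'}+\eps,\qquad\sup_V\hat c>\max q_{n'}-\eps.\label{eq:extremes}
\end{gather}
\end{lemm}

\begin{proof}
Put $c:=1+DF$, $\mu:=\cL_\Omega(c)$ and $I:=(\min q_{n'},\max q_{n'})$. In the subcritical case, take the integer vector $w$ from Lemma~\ref{lem:weights}. For $A^*$, take $w=\bone$.

\textbf{Spreading the values.} With $\lambda_k$ from Lemma~\ref{lem:adapted}, put $\pi_x:=\sum_k\lambda_k(x)\rho_k$. This law has mean $x$, is supported in $\bar I$, and depends continuously on $x$. By \eqref{eq:refine}, $\int\pi_x\dif\mu(x)=\nu_{n'}$.

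For $j\ge1$, choose finitely many disjoint open cubes $Q_i\subseteq\Omega$ of diameter at most $1/j$, and closed cubes $Q_i'\subset Q_i$, such that $|\Omega\setminus\bigcup_iQ_i'|\le1/j$. Choose $\chi_i\in C_c^\infty(Q_i)$ with $0\le\chi_i\le1$ and $\chi_i=1$ on $Q_i'$. Let $x_i$ be the value of $c$ at the center of $Q_i$, and let $g_i$ be given by Lemma~\ref{lem:stair} for $\pi_{x_i}$, with tolerance $1/j$. Put
\[
    G_j:=\sum_i\chi_i\,g_i^{[N]} .
\]
We take $N=N(j)$ so large that the finitely many error terms arising from \eqref{eq:osc} and \eqref{eq:RL}, and the terms of \eqref{eq:osc} with a negative power of $N$, are all below $1/j$. As $j\to\infty$, we obtain
\[
    \|G_j\|_\infty\to0,\qquad\|G_j\|_A\le M_n+o(1).
\]
Indeed, for $\alpha\in A$ the power of $N$ in \eqref{eq:osc} is negative, except when $A=A^*$ and $|\alpha|=d$. In that case we use Lemma~\ref{lem:stair} and the bound $e(\pi_{x_i})\le4\eta_n$ of Lemma~\ref{lem:dyadic}.

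Since $c$ is uniformly continuous, we have, uniformly in $i$,
\[
    c+DG_j=x_i+\chi_i\,(Dg_i)(N^w\bu)+o(1)\qquad\text{on }Q_i .
\]
Outside the cubes, $c+DG_j=c\in\bar I$. So all values of $c+DG_j$ are within $o(1)$ of $\bar I$, and its law on $Q_i'$ is within $o(1)$ of $\pi_{x_i}$. The Riemann sums $|\Omega|^{-1}\sum_i|Q_i'|\pi_{x_i}$ converge to $\int\pi_x\dif\mu(x)$. Hence $\cL_\Omega(c+DG_j)\to\nu_{n'}$.

\textbf{Restoring adaptedness.} Put $\tilde F:=(1-\theta)(F+G_j)$, so that
\[
    \tilde c:=1+D\tilde F=\theta+(1-\theta)(c+DG_j),\qquad\tilde F-F=(1-\theta)G_j-\theta F .
\]
Fix a small $\theta>0$. For large $j$, the values of $\tilde c$ lie in a compact subset of $I$, and its law tends to $\nu_{n'}^\theta$. By Lemma~\ref{lem:adapted} and openness, $\tilde F$ is $n'$-adapted for large $j$. It also satisfies \eqref{eq:step}, if $\theta$ was small enough.

\textbf{Reaching the extreme values.} Choose distinct points $\bu^-,\bu^+\in V$. Choose $z^-,z^+\in I$ at distance less than $\eps$ from the left and right endpoints of $I$. Let $S^\pm$ be given by Lemma~\ref{lem:spike} at $\bu^\pm$, with disjoint supports in $V$, and put
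\[
    \hat F:=\tilde F+\big(z^--\tilde c(\bu^-)\big)S^-+\big(z^+-\tilde c(\bu^+)\big)S^+ .
\]
Then $\hat c(\bu^\pm)=z^\pm$, which gives \eqref{eq:extremes}. Let the supports and the tolerances of $S^\pm$ shrink. On the support of $S^\pm$, the values of $\hat c$ are within $o(1)$ of the segment from $\tilde c(\bu^\pm)$ to $z^\pm$, so they stay in a compact subset of $I$. Moreover $\|\hat F-\tilde F\|_A\to0$ and $\cL_\Omega(\hat c)\to\cL_\Omega(\tilde c)$. Hence adaptedness and the strict inequalities \eqref{eq:step} are preserved.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:construction}]
In the subcritical case put $A_i:=\{\alpha\in A:|\alpha|\le i\}$, and in the other case put $A_i:=A^*$. Choose $1=n_0<n_1<\cdots$ with $\sum_iM_{n_i}<\infty$; for $A^*$ this is possible by Lemma~\ref{lem:dyadic}. Let $V_1,V_2,\dots$ list the open balls in $\Omega$ with rational center and radius, each infinitely often.

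The function $F_0:=0$ is $1$-adapted, because $\nu_1$ has two atoms and \eqref{eq:adapted} is then vacuous. Given $F_{i-1}$, apply Lemma~\ref{lem:step} with $A_i$, $n=n_{i-1}$, $n'=n_i$, the ball $V_i$ and a tolerance $\eps_i$. Call the result $F_i$, and put $c_i:=1+DF_i$ on $\R^d$. Then choose $0<r_i\le2^{-i}$ such that $\|c_i*\varphi_{r_i}-c_i\|_\infty\le2^{-i}$. The tolerances are chosen so that
\[
    \eps_i\le2^{-i},\qquad\eps_i\,\|D\varphi_{r_l}\|_1\le2^{-i}\quad\text{for }1\le l<i .
\]

By \eqref{eq:step}, $F_i$ converges uniformly to a function $F$ that vanishes outside $\Omega$, and $\partial^\alpha F_i$ converges uniformly for each $\alpha\in A$. Also $W(\cL_\Omega(c_i),\cL(f))\to0$, so the $c_i$ are uniformly integrable on $\Omega$. By the Dunford--Pettis theorem, a subsequence converges weakly in $L^1(\Omega)$. Therefore the distribution $DF$ is an integrable function that vanishes outside $\Omega$. Put $c:=1+DF$. Since $(c-c_i)*\varphi_{r_i}=(F-F_i)*D\varphi_{r_i}$,
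\begin{equation}\label{eq:mollified}
    \|c*\varphi_{r_i}-c_i\|_\infty\le2^{-i}+\sum_{l>i}\eps_l\,\|D\varphi_{r_i}\|_1\le2^{1-i}.
\end{equation}
As $c*\varphi_{r_i}\to c$ in $L^1(\Omega)$, it follows that $c_i\to c$ in $L^1(\Omega)$. Hence $\cL_\Omega(c)=\cL(f)$, and the integral formula for $F$ follows from the one for $F_i$.

Finally, let $O\subseteq\Omega$ be nonempty and open, and let $V$ be a listed ball with $\bar V\subset O$. For large $i$ with $V_i=V$, \eqref{eq:extremes} and \eqref{eq:mollified} give
\[
    \esssup_Oc\ge\sup_V\,c*\varphi_{r_i}\ge\max q_{n_i}-3\cdot2^{-i}.
\]
Thus $\esssup_Oc\ge\esssup f$, and the reverse inequality follows from $\cL_\Omega(c)=\cL(f)$. The same argument applies to the essential infimum.
\end{proof}

\subsection{Some properties of smooth copulas}\label{sub:properties}

We turn to the restrictions that smoothness places on the density. Recall that the mean oscillation of $h$ on a cube $Q$ is $|Q|^{-1}\int_Q|h-h_Q|$, where $h_Q$ is the average of $h$ on $Q$. Its supremum over all cubes is $\|h\|_{\mathrm{BMO}}$. A function with finite $\mathrm{BMO}$ seminorm is in $\mathrm{VMO}$ if its mean oscillation tends to zero uniformly as $|Q|\to0$. We use three known results.
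\begin{enumerate}
    \item[(F1)] If $\Lambda$ is smooth on $\R^d$ and $\xi^\gamma\partial^\gamma\Lambda(\xi)$ is bounded for every $\gamma$, then the Fourier multiplier with symbol $\Lambda$ is bounded on $L^p(\R^d)$ for $1<p<\infty$. This is a case of the Marcinkiewicz theorem \citep[Chapter IV]{stein70}.
    \item[(F2)] If a symbol is smooth away from the origin and homogeneous of degree zero, its multiplier $T$ satisfies $\|Th\|_{\mathrm{BMO}}\le R\|h\|_\infty$ for all bounded, compactly supported $h$, with $R$ independent of $h$ \citep[Chapter IV]{stein93}.
    \item[(F3)] The decreasing rearrangement of a function in $\mathrm{VMO}((0,1)^d)$ belongs to $\mathrm{VMO}(0,1)$ \citep[Theorem 1]{BDG}.
\end{enumerate}

\begin{prop}\label{prop:properties}
Let $A$ be a lower set and let $C$ be an $A$-smooth copula.
\begin{enumerate}
    \item If $\bone\in\conv A$, then $C$ has a density $c$, and $c\in L^p([0,1]^d)$ for all $p<\infty$.
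    \item If $A$ is supercritical, then $c$ has a version that is continuous on $[0,1]^d$.
    \item If $d\be_1,\dots,d\be_d\in A$, then every $f\in\cF$ equimeasurable with $c$ satisfies condition (a).
\end{enumerate}
\end{prop}

\begin{proof}
Each hypothesis is already satisfied by a finite lower subset of $A$, so we assume that $A$ is finite. We first extend $C$ by reflection. Let $M:=\max_{\alpha\in A}|\alpha|$, and solve the Vandermonde system $\sum_{l=1}^{M+1}a_l(-1/l)^k=1$, $0\le k\le M$. For $-1\le u_1<0$, put
\[
    C(\bu):=\sum_{l=1}^{M+1}a_l\,C(-u_1/l,u_2,\dots,u_d).
\]
For each $\alpha\in A$, the two one-sided limits of $\partial^\alpha C$ at $u_1=0$ agree. Since $A$ is a lower set, induction on $|\alpha|$ shows that these derivatives of the extension are continuous. Repeat this at every face, and multiply by a smooth cutoff. We obtain a compactly supported $H$ on $\R^d$ that equals $C$ on the cube and has $\partial^\alpha H$ continuous for all $\alpha\in A$. A copula puts no mass on the boundary of the cube, so it suffices to study the distribution $DH$.

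\textbf{Integrability.} Put $Z(\xi):=\sum_{\beta\in A}\xi^{2\beta}\ge1$ and $\Lambda_\alpha(\xi):=\xi^{\bone+\alpha}/Z(\xi)$ for $\alpha\in A$. As $\bone\in\conv A$, the number $|\xi^{\bone}|$ is a weighted geometric mean of the numbers $|\xi^\beta|$, so $|\Lambda_\alpha|\le1$. Repeated application of the operators $\xi_j\partial_j$ turns $\Lambda_\alpha$ into $\Lambda_\alpha$ times a polynomial in the bounded ratios $\xi^{2\beta}/Z$. Hence (F1) applies to $\Lambda_\alpha$. The identity $\xi^{\bone}\widehat H=\sum_{\alpha\in A}\Lambda_\alpha\,\xi^\alpha\widehat H$ now gives $DH\in L^p$ for $1<p<\infty$.

\textbf{Continuity.} There is nothing to prove if $\bone\in A$. Otherwise there are a nonempty $J$ and $\zeta>0$ with $(1+\zeta)\bone_J\in\conv A^J$. Put $G:=\big(\prod_{j\notin J}\partial_j\big)H$, so that $\partial^\beta G$ is continuous and compactly supported for all $\beta\in A^J$.

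Choose $\phi_0\in C_c^\infty(\R)$ equal to one near zero, and put $\phi_l(t):=\phi_0(2^{-l}t)-\phi_0(2^{1-l}t)$ for $l\ge1$. For $k\in\N_0^J$, let $\Delta_k$ be the multiplier with symbol $\prod_{j\in J}\phi_{k_j}(\xi_j)$. For each $k$ there is $\beta\in A^J$ with $k\cdot\beta\ge(1+\zeta)|k|$. Since $A^J$ is a lower set, we may take $\beta_j=0$ whenever $k_j=0$. By scaling, $t^{1-\beta_j}\phi_{k_j}(t)$ is then the Fourier transform of a function with $L^1$ norm $O(2^{k_j(1-\beta_j)})$. So $\Delta_kDH$ is a convolution of $\partial^\beta G$, in the variables $\bu_J$, with an integrable kernel. It is therefore continuous, and
\[
    \|\Delta_kDH\|_\infty=O\big(2^{|k|-k\cdot\beta}\big)=O\big(2^{-\zeta|k|}\big).
\]
The series $\sum_k\Delta_kDH$ converges uniformly, and its sum is $DH$.

\textbf{Condition (a).} We have $DH=\sum_jT_j\partial_j^dH$, where $T_j$ has the symbol $\xi^{\bone}\xi_j^d/\sum_i\xi_i^{2d}$. The same identity holds for $H-H*\varphi_r$, so (F2) gives
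\[
    \|DH-D(H*\varphi_r)\|_{\mathrm{BMO}}\le R\sum_j\|\partial_j^dH-(\partial_j^dH)*\varphi_r\|_\infty\to0,\qquad r\downarrow0 .
\]
Each $D(H*\varphi_r)$ is uniformly continuous, so $c\in\mathrm{VMO}((0,1)^d)$. By (F3), $q:=q_f$ is in $\mathrm{VMO}(0,1)$. A monotone function in $\mathrm{VMO}$ has no jumps, so $q$ is continuous. For $x>1/2$, the number $q(x)$ is a median of $q$ on $Q:=(2x-1,1)$. Therefore
\[
    \int_x^1\big(q-q(x)\big)\le\int_Q|q-q(x)|\le\int_Q|q-q_Q|=o(1-x),
\]
which is \eqref{eq:excess}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (b) implies (c), and (c) implies (a) by Proposition~\ref{prop:properties}. Assume (a). Apply Proposition~\ref{prop:construction} with $A=A^*$ and $\Omega=\{0<u_1<\dots<u_d<1\}$, and put
\[
    C(\bu):=\Pi(\bu)+\sum_pF(u_{p(1)},\dots,u_{p(d)}),
\]
where $p$ runs over all permutations. The function $C$ is symmetric, and it is $A^*$-smooth because $A^*$ is invariant under permutations. The $d!$ permuted copies of $\Omega$ are disjoint and fill the cube up to a null set. Thus $C$ is the distribution function of a density which, on each of them, is a copy of $c\geq0$. This density has the law and the local essential bounds that we require. Finally, $C=\Pi$ on the boundary of the cube. So $C$ is a copula, and its $(d-1)$-dimensional margins are uniform.
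\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
For part 1, apply Proposition~\ref{prop:construction} with $\Omega=(0,1)^d$ and take $C:=\Pi+F$. Part 3 and the first assertion of part 2 are contained in Proposition~\ref{prop:properties}.

It remains to construct an example when $A$ is critical. The finite lower sets $A_i:=\{\alpha\in A:|\alpha|\le i\}$ are not supercritical. Let $V_1,V_2,\dots$ list the rational open balls in $(0,1)^d$, each infinitely often. Take $S_i\in C_c^\infty(V_i)$ from Lemma~\ref{lem:spike}, for $A_i$ and the tolerance $2^{-i-1}/i$, and put $C:=\Pi+\sum_{i\ge1}iS_i$. The series converges uniformly after applying any $\partial^\alpha$ with $\alpha\in A$.

The function $iDS_i$ has integral zero and is at least $-2^{-i-1}$, so its $L^1$ norm is at most $2^{-i}$. Hence $c:=1+\sum_iiDS_i$ converges in $L^1$, and $c\ge1/2$. Since $C=\Pi$ on the boundary, $C$ is an $A$-smooth copula with density $c$. For every $i$ we also have $c\ge1/2+iDS_i$ almost everywhere, so $\esssup_{V_i}c\ge i$.
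\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Sets of derivatives}

We begin with the sense in which the smoothness in Theorem~\ref{thm:main} cannot be improved.

\begin{coro}\label{cor:maximal}
If a lower set $A$ strictly contains $A^*$, then every $A$-smooth copula has a continuous density.
\end{coro}

\begin{proof}
Either $\bone\in A$, or $A$ contains some $\alpha$ with $|\alpha|>d$. In the second case, for small $s>0$ the point $x:=(\bone-s\alpha)/(1-s)$ has positive coordinates with sum less than $d$. It is therefore interior to $\conv A^*$, and $\bone=(1-s)x+s\alpha$ is interior to $\conv A$. In both cases $A$ is supercritical.
\end{proof}

Smoothness beyond order $d-1$ is available even when $f$ is arbitrary. Consider the lower set
\[
    A:=\{\alpha:|\alpha|\le d-1\}\cup\{\alpha:\alpha_2+\dots+\alpha_d\le d-2\}.
\]
Its elements satisfy $\alpha_2+\dots+\alpha_d\le d-1$, with equality only if $\alpha_1=0$, so $A$ is subcritical. Every $f\in\cF$ is thus realized by a copula that is $d-1$ times continuously differentiable and also infinitely differentiable in its first argument.

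For $d=2$, the classification is especially simple. A lower set that omits $(1,1)$ asks for continuity of $\partial_1^kC$ for $k\le a$ and of $\partial_2^lC$ for $l\le b$, where $a,b\in\N_0\cup\{\infty\}$. It is subcritical if $\min\{a,b\}\le1$, critical if $a=b=2$, and supercritical in all other cases.

\subsection{Univariate densities}\label{sub:densities}

For $\gamma>0$, consider the unbounded density
\[
    f_\gamma(x):=\frac{\{-\log(1-x)\}^\gamma}{\Gamma(1+\gamma)},\qquad0\le x<1,
\]
whose values follow a Weibull law. It is continuous and increasing. Put $L:=-\log(1-x)$, and let $X$ be standard exponential. The expression in \eqref{eq:excess} equals $\EE[(L+X)^\gamma-L^\gamma]/\Gamma(1+\gamma)$. The expectation is at most $\gamma L^{\gamma-1}$ if $\gamma<1$, and at least $\gamma L^{\gamma-1}$ if $\gamma\ge1$. So condition (a) holds exactly when $\gamma<1$. Taking $\gamma=1/2$ gives the example announced in the introduction.

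\begin{coro}\label{cor:example}
For every $d\ge2$, there is an exchangeable, absolutely continuous copula with uniform $(d-1)$-dimensional margins whose density is essentially unbounded in every nonempty open set, and all of whose other partial derivatives of order at most $d$ are continuous on $[0,1]^d$.
\end{coro}

Condition (a) is not an integrability condition. For instance, it excludes every nonconstant step function, although such functions are bounded. At the other extreme, the generator $f^*$ of \citet{LZ22} has inverse square root singularities and is not in $L^2$. By Theorem~\ref{thm:class}, it is realized by an $A$-smooth copula if and only if $A$ is subcritical.

\section{Discussion}\label{sec:discussion}

The copulas of \citet{LZ22} display two phenomena at once: the distribution of the density is arbitrary, and the density can be nowhere bounded. Theorem~\ref{thm:class} shows that these have different thresholds. The first persists exactly for subcritical sets of derivatives, and the second exactly for sets that are not supercritical. The extra smoothness has a price, since our copulas are obtained as limits and have no formula as simple as \eqref{eq:LZ}.

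The second phenomenon is not tied to any particular kind of dependence. Bernstein copulas are polynomials and are uniformly dense among all copulas \citep{durante}. Mixing one of them with the copula of Corollary~\ref{cor:example}, with a small weight on the latter, shows that $A^*$-smooth copulas with nowhere bounded densities are also uniformly dense.

We leave two questions open. Theorem~\ref{thm:main} describes the possible laws of the density for every lower set contained in $A^*$ that contains $d\be_1,\dots,d\be_d$. We do not have such a description for all critical sets. Lemma~\ref{lem:stair} uses the fact that all derivatives of order $d$ of a plane wave are proportional, and this is lost when derivatives of different orders are involved. One may also ask that the derivatives of order $d$ in $A^*$ be bounded instead of continuous. We expect condition (a) to be replaced in that case by boundedness of the expression in \eqref{eq:excess}, but our iteration relies on $\eta_n\to0$ and does not prove this.

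\begin{thebibliography}{99}

\bibitem[Az\'ema and Yor(1979)]{AY}
Az\'ema, J. and M.~Yor (1979).
\newblock Une solution simple au probl\`eme de Skorokhod.
\newblock In {\em S\'eminaire de Probabilit\'es XIII}, Lecture Notes in Mathematics 721, pp.\ 90--115. Springer.

\bibitem[Besov(1974)]{besov}
Besov, O.~V. (1974).
\newblock Growth of a mixed derivative of a function of $C^{(l_1,l_2)}$.
\newblock {\em Mathematical Notes\/}~{\em 15}, 201--206.

\bibitem[Boman(1972)]{boman}
Boman, J. (1972).
\newblock Supremum norm estimates for partial derivatives of functions of several real variables.
\newblock {\em Illinois Journal of Mathematics\/}~{\em 16}, 203--216.

\bibitem[Burchard et~al.(2023)]{BDG}
Burchard, A., G.~Dafni, and R.~Gibara (2023).
\newblock Vanishing mean oscillation and continuity of rearrangements.
\newblock {\em Advances in Mathematics\/}~{\em 435}. Theorem numbers refer to arXiv:2201.05130.

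\bibitem[Conti et~al.(2005)]{CFM}
Conti, S., D.~Faraco, and F.~Maggi (2005).
\newblock A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions.
\newblock {\em Archive for Rational Mechanics and Analysis\/}~{\em 175}, 287--300.

\bibitem[de~Leeuw and Mirkil(1964)]{dLM}
de~Leeuw, K. and H.~Mirkil (1964).
\newblock A priori estimates for differential operators in $L_\infty$ norm.
\newblock {\em Illinois Journal of Mathematics\/}~{\em 8}, 112--124.

\bibitem[Dietrich et~al.(2026)]{DFT26}
Dietrich, N.~P., J.~Fern\'andez S\'anchez, and W.~Trutschnig (2026).
\newblock On $d$-stochastic measures with fractal support and uniform $(d-1)$-marginals, and related results.
\newblock arXiv:2604.08505.

\bibitem[Dietrich and Trutschnig(2024)]{DT24}
Dietrich, N. and W.~Trutschnig (2024).
\newblock On differentiability and mass distributions of typical bivariate copulas.
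\newblock arXiv:2408.06268.

\bibitem[Durante and Sempi(2016)]{durante}
Durante, F. and C.~Sempi (2016).
\newblock {\em Principles of Copula Theory}.
\newblock CRC Press.

\bibitem[Faraco(2003)]{faraco}
Faraco, D. (2003).
\newblock Milton's conjecture on the regularity of solutions to isotropic equations.
\newblock {\em Annales de l'Institut Henri Poincar\'e C\/}~{\em 20}, 889--909.

\bibitem[Hyt\"onen(2007)]{hytonen}
Hyt\"onen, T.~P. (2007).
\newblock Estimates for partial derivatives of vector-valued functions.
\newblock {\em Illinois Journal of Mathematics\/}~{\em 51\/}(3), 731--742.

\bibitem[Lalancette and Zimmerman(2022)]{LZ22}
Lalancette, M. and R.~Zimmerman (2022).
\newblock A new family of smooth copulas with arbitrarily irregular densities.
\newblock arXiv:2204.04336.

\bibitem[Lalancette and Zimmerman(2025)]{LZ25}
Lalancette, M. and R.~Zimmerman (2025).
\newblock A tractable family of smooth copulas with rotational dependence: properties, inference, and application.
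\newblock arXiv:2509.26635.

\bibitem[Mityagin(1958)]{mityagin}
Mityagin, B.~S. (1958).
\newblock On the second mixed derivative.
\newblock {\em Doklady Akademii Nauk SSSR\/}~{\em 123}, 606--609.

\bibitem[M\"uller and \v{S}ver\'ak(2003)]{MS}
M\"uller, S. and V.~\v{S}ver\'ak (2003).
\newblock Convex integration for Lipschitz mappings and counterexamples to regularity.
\newblock {\em Annals of Mathematics\/}~{\em 157}, 715--742.

\bibitem[Segers(2012)]{segers}
Segers, J. (2012).
\newblock Asymptotics of empirical copula processes under non-restrictive smoothness assumptions.
\newblock {\em Bernoulli\/}~{\em 18\/}(3), 764--782.

\bibitem[Sklar(1959)]{sklar}
Sklar, A. (1959).
\newblock Fonctions de r\'epartition \`a $n$ dimensions et leurs marges.
\newblock {\em Publications de l'Institut de Statistique de l'Universit\'e de Paris\/}~{\em 8}, 229--231.

\bibitem[Stein(1970)]{stein70}
Stein, E.~M. (1970).
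\newblock {\em Singular Integrals and Differentiability Properties of Functions}.
\newblock Princeton University Press.

\bibitem[Stein(1993)]{stein93}
Stein, E.~M. (1993).
\newblock {\em Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}.
\newblock Princeton University Press.

\end{thebibliography}

\end{document}
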